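# Cache Placement with an Approximate Solver: Switching Costs and Minimax Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wireless infostation whose cache controller (CC) cannot solve the content placement problem exactly. It relies on an *$(\alpha,\beta)$-solver*, a black box that returns, with probability $\beta$, a cache content worth at least $\alpha$ times the optimum. Loading files has a cost. Blasco and Gündüz held this combination responsible for the larger order of their regret bound. We ask whether an approximate solver really forces the CC to switch more often than an exact one. The critical case is that of arbitrary demands that are reported to the CC. Over $T$ periods an exact solver then gives regret of order $\sqrt T$, whereas the known reductions for approximate solvers give $T^{2/3}$. We close this gap. We present a polynomial-time policy whose regret against $\alpha$ times the best fixed content, switching cost included, is at most $2\sqrt{\alpha m(1+C)T}+3$. Here $m$ is the largest number of cached files and $C$ is the cost of reloading the cache. The bound depends neither on $\beta$ nor on the size of the catalogue, and up to a constant factor it is optimal even for an exact solver. A second policy, within a logarithmic factor of this bound, obeys a fixed switching budget and consults the solver only when it switches.

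## I. Introduction

Storing popular files at the edge of a cellular network relieves the backhaul only if the cache is rewritten sparingly, since every file that enters the cache crosses the backhaul itself. The choice of files is also computationally hard. Unequal file sizes make it a knapsack problem, and further resource limits or conflicts between files lead to problems for which only coarse approximation algorithms are available.

Blasco and Gündüz [1] study these two difficulties together. The cache controller (CC) of an infostation learns the popularity of the files, pays for each file it loads, and chooses cache contents through an $(\alpha,\beta)$-solver. Their regret bound is logarithmic when the solver returns the unique optimum, and of order $\sqrt T$ for a general solver. They attribute the increase to the combination of an imperfect solver and a switching cost.

In this paper we ask whether that combination is inherently costly. There is reason to suspect so. Online policies that switch rarely use the fact that an exact maximiser is the gradient of a convex function of the demand. A black box has no such structure, and may answer two almost identical demand vectors with disjoint cache contents. The known way to learn with such a box is to move a fractional cache content slowly, and to express it in every period as a mixture of the solver's answers. Nothing prevents this mixture from changing completely between periods.

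As we recall in Section II, existing techniques avoid the difficulty when demands are independent and identically distributed (iid). They also avoid it when demands are arbitrary and only hits are observed. We therefore depart from the model of [1] and study the remaining case, in which demands are arbitrary and the requests, or a sample of them, are reported to the CC. Here the best known orders are $\sqrt T$ for exact solvers and $T^{2/3}$ for approximate ones. Our contributions are the following.

- We give a polynomial-time policy that works with any $(\alpha,\beta)$-solver and has regret with switching cost of order $\sqrt T$. The bound does not depend on the number of files, and the benchmark is not discounted by $\beta$ (Theorem 1).
- We prove a lower bound for exact solvers that matches it jointly in the horizon, the number of cached files and the switching cost (Theorem 2).
- We show that, when reloading is expensive, a small sample of the requests suffices for the same order of regret (Corollary 1).
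- We give a second policy that makes a bounded number of switches in every realisation and calls the solver only at those switches (Theorem 3).

Section II reviews earlier work and Section III states the problem. The first policy and the minimax bounds are in Section IV, and the second policy is in Section V. Section VI concludes. Complete proofs are given in the appendices.

## II. Related Work

The $(\alpha,\beta)$-solver was introduced for combinatorial bandits in [2]. With iid demands the popularity estimates converge, so an index policy can keep its action over long epochs. Kim, Vojnović and Oh [3] obtain near-optimal regret with a number of solver calls, and hence of switches, that is doubly logarithmic in $T$. Their method also admits approximate solvers. With arbitrary demands and hits only, switching costs force regret $T^{2/3}$, up to logarithms, even with an exact solver [4], [5]. The bandit algorithms for approximate solvers in [6], [7] reach this order, and need to update only in their exploration periods.

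When the whole demand vector is observed, the Follow the Lazy Leader algorithm of Kalai and Vempala [8] has regret with switching cost of order $\sqrt T$. Related results for experts, convex losses and caching appear in [9]–[12]. These methods require exact optimisation, or enumeration of the actions. Extensions of the perturbed leader method need solvers with additional structure, such as approximation schemes, pointwise guarantees or convex relaxations [8], [13].

For an arbitrary approximation algorithm, Kakade, Kalai and Ligett [6] obtain regret of order $\sqrt T$ against $\alpha$ times the optimum, using $O(T)$ solver calls per period. Garber [14] reduces this to $O(\sqrt T\log T)$ calls, and Hazan, Hu, Li and Li [7] to $O(\log T)$, with the dimension held fixed. These works do not charge for switching. Running their algorithms on blocks of $B$ periods gives regret with switching cost of order $\sqrt{BT}+T/B$, which is at best $T^{2/3}$. We know of no better published bound.

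We use several ideas from this literature. The test that either decomposes a fractional point or separates it from the benchmark goes back to Carr and Vempala [15], and is used in [7], [14]. Learning over a shrinking outer approximation of the benchmark appears in [7]. We also use the perturbed leader analysis of [8], its interpretation as smoothing [16], and the update rule of reservoir sampling [17]. Our second policy makes a demand-dependent switch inside each block to cancel the loss due to blocking. Gan [5] uses detours for a similar purpose in the bandit problem. The lower bound adapts the constant-phase constructions of [9], [10]. The new ingredients are two ways of making cuts compatible with rare switching, described in Sections IV-C and V.

## III. System Model

There are $F$ files, and file $f$ has size $S_f$. We identify a cache content with its indicator vector $a\in\{0,1\}^F$. The feasible contents form a family $\mathcal A$, which includes the empty cache. Every feasible content has total size at most $M$ and contains at most $m$ files, where $1\le m\le F$. The family is otherwise arbitrary. The knapsack constraint of [1] is one example.

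Time is divided into periods $t=1,\dots,T$. The reward $r^t_f\ge0$ is the traffic requested for file $f$ in period $t$. We take the largest possible traffic of one period as the unit, so that $\|r^t\|_1\le1$. The sequence $r^1,\dots,r^T$ is arbitrary, but fixed in advance. We write $G_t=r^1+\dots+r^t$ and $G_0=0$.

In period $t$ the CC holds a content $a^t\in\mathcal A$, earns $\langle r^t,a^t\rangle$, and then observes $r^t$. The cache is initially empty. Loading file $f$ costs $wS_f$, where $w\geq 0$ is the weight of the backhaul cost. Any change of content therefore costs at most
$$C\triangleq wM .$$

The CC accesses $\mathcal A$ only through an $(\alpha,\beta)$-solver, where $0<\alpha,\beta\le1$. Given $v\in\mathbb R_+^F$, the solver returns some $a\in\mathcal A$. With probability at least $\beta$, conditionally on the past,
$$\langle v,a\rangle\ge\alpha\max_{u\in\mathcal A}\langle v,u\rangle .$$
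Its answers need not be consistent with one another.

As in [1], we split the regret of a policy $\pi$ into two parts. The *sampling-regret* is
$$R^\pi_{Sa}(T)=\alpha\max_{u\in\mathcal A}\langle G_T,u\rangle-\mathbb E\sum_{t=1}^T\langle r^t,a^t\rangle .$$
The *regret with switching cost*, $R^\pi(T)$, is $R^\pi_{Sa}(T)$ plus the expected total loading cost. This benchmark is stronger than that of [1], which has $\alpha\beta$ in place of $\alpha$.

We call a policy *polynomial-time* if its numbers of solver calls, arithmetic operations and polynomial-size linear programs are polynomial in $F$, $T$ and $1/\beta$. Inequalities between vectors hold coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbf e_f$ is the $f$th unit vector.

## IV. Caching with an Approximate Solver: Regret Bounds

### A. Testing a fractional cache content

Both policies maintain a polytope $K\subseteq[0,1]^F$ that contains $\alpha\mathcal A$. We define
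$$h_K(y)=\max_{x\in K}\langle y,x\rangle ,$$
and denote a maximiser by $x_K(y)$. It is found by linear programming, and it is unique for almost every $y$.

A point of $K$ need not be achievable by any mixture of feasible contents. The following procedure, which we call TEST, is the only use we make of the solver.

**Property 1.** *Given $x\in[0,1]^F$ and $\varepsilon,\rho\in(0,1)$, TEST returns a distribution $P$ on $\mathcal A$, a probability vector $v$, and a number $b\ge0$, such that*
$$\mathbb E_{a\sim P}[a]\ \ge\ x-\big(\langle v,x\rangle-b+\varepsilon\big)\mathbf 1 . \tag{1}$$
*With probability at least $1-\rho$, we also have $\langle v,\alpha u\rangle\le b$ for all $u\in\mathcal A$. The procedure runs in polynomial time and calls the solver at most $k\lceil\beta^{-1}\ln(k/\rho)\rceil$ times, where $k=O(F\log(2F/\varepsilon))$.*

We call the constraint $\langle v,\cdot\rangle\le b$ a *cut*, and $\langle v,x\rangle-b$ its *violation*. Thus $x$ can be realised up to the violation of a cut that the benchmark satisfies.

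The points that we test are expectations, and we estimate them by sampling, to within $\varepsilon$ in every coordinate. Throughout, $\varepsilon=1/(4T)$.

### B. Reservoir caching with cuts

Fix $s\in[1,T]$, and let $Z$ have independent exponential coordinates with mean $s$. Let $\mu_t$ be the law of the perturbed demand $G_t-Z$. Its density is proportional to
$$\omega(y)=\exp\Big(\frac1s\sum_f y_f\Big)\qquad\text{on the orthant }O_t=\{y:y\le G_t\}.$$
The weight $\omega$ does not depend on $t$. Only the orthant grows, and its total weight is $W_t=s^F\exp(\|G_t\|_1/s)$.

Let $\nu_t$ be the law with density proportional to $\omega$ on the *shell* $O_t\setminus O_{t-1}$. Then
$$\mu_t=(1-p_t)\mu_{t-1}+p_t\nu_t,\qquad p_t=1-e^{-\|r^t\|_1/s}. \tag{2}$$
If $r^t=0$, the last term is absent. Otherwise $\nu_t$ is sampled as follows. Draw $\theta\in[0,1]$ with density proportional to $e^{\theta\|r^t\|_1/s}$, and a file $f$ with probability $r^t_f/\|r^t\|_1$. Output $G_{t-1}+\theta r^t-Z$, with $Z_f$ set to zero.

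By (2), a sample $y$ of $\mu_t$ can be maintained as in reservoir sampling: with probability $p_t$ it is replaced by a point of the new shell. This decision does not look at the old sample. Consequently the CC never has to hold the leader $x_K(y)$, which may be infeasible. Any random content whose mean dominates the *shell mean*
$$z_t(K)=\int x_K(y)\,d\nu_t(y)$$
serves equally well, and this single point can be tested. This leads to *reservoir caching with cuts* (RCC).

**Algorithm 1 (RCC).**

1. **Initialise.** Set $K=K_0=[0,1]^F$ and leave the cache empty. Any $r^t$ with $\|r^t\|_1<1/T$ will be treated as zero.
2. **Cutting (end of period $t$, if $r^t\ne0$).** Compute an estimate $\hat z$ of $z_t(K)$, and run TEST on $\hat z$ to obtain $(P,v,b)$. If $\langle v,\hat z\rangle-b>2\varepsilon$, add the cut to $K$ and repeat this step. Otherwise set $P_t=P$.
3. **Switching.** Set $K_t=K$. With probability $p_t$, independently of the past, draw $a^{t+1}$ from $P_t$. Otherwise keep $a^{t+1}=a^t$.

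### C. RCC regret bounds

We sketch the argument here and give it in full in Appendix A. A cut changes the leader on the old shells as well as on the new one, and the contents drawn for the old shells cannot be corrected without switching. RCC leaves them alone. In the analysis, each shell is evaluated with the polytope that was in force when the shell was created.

The value of the leader then becomes a discontinuous function of $y$. However, additional demand can only move $y$ to a later shell, where the polytope is smaller. All jumps are therefore downward, and the perturbed leader argument goes through with no loss, however many cuts are made.

**Theorem 1.** *Let $D=\sum_t\|r^t\|_1\le T$. For every $s\in[1,T]$, RCC is a polynomial-time policy that reloads the cache at most $D/s$ times in expectation, and*
$$R^{\pi}_{Sa}(T)\le\alpha ms+\frac Ds+3 . \tag{3}$$
*Consequently, there is a polynomial-time policy such that, for every family $\mathcal A$, every $(\alpha,\beta)$-solver and every demand sequence,*
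$$R^\pi(T)\le2\sqrt{\alpha m(1+C)T}+3 . \tag{4}$$

The parameters $F$ and $\beta$ affect only the running time. Restarting at powers of two gives a bound of the same order at all times, without knowledge of $T$.

The proof is not specific to caching. It applies whenever the actions and the benchmark points lie in $[0,1]^F$, and a successful answer of the solver is worth at least as much as every benchmark point. In (3), $\alpha m$ is then the largest $\ell_1$-norm of a benchmark point. For example, take a minimisation problem with approximation ratio $\alpha\ge1$. Using the actions $\mathbf 1-a/\alpha$ and the benchmark points $\mathbf 1-u$ gives regret at most $\alpha(Fs+T/s+3)$, with at most $T/s$ expected switches.

The next result shows that an exact solver does no better against its own benchmark.

**Theorem 2.** *Let $\alpha=\beta=1$, $m\ge1$, $C\ge0$ and $T\ge m(1+4C)$. There is a family $\mathcal A$ on $2m$ files of size $M/m$, closed under removal of files, for which every policy has*
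$$R^\pi(T)\ge\frac1{410}\sqrt{m(1+C)T}$$
*on some demand sequence. This holds even if the policy knows $\mathcal A$ and has unlimited computation.*

Hence the minimax regret over all families and solvers is $\Theta(\sqrt{m(1+C)T})$ in this range, and exact solvers already attain the worst case.

In [1], misses are hidden from the infostation in order to limit signalling. Only a small part of that signalling is needed here.

**Corollary 1.** *Suppose that $r^t$ is reported to the CC with probability $q>0$, independently in each period. Then a polynomial-time policy achieves*
$$R^\pi(T)\le2\sqrt{\alpha m(q^{-1}+C)T}+3/q .$$

In particular, reporting a fraction $q=1/(1+C)$ of the periods increases the leading term of (4) by a factor of at most $\sqrt2$.

## V. Caching with an Approximate Solver: A Fixed Switching Budget

RCC tests every shell, including those from which it never draws, and it may need many cuts. Its number of switches is also random. We now describe *block caching with cuts* (BCC), which switches at most twice per block and runs one test per switch.

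Divide time into blocks of $B$ periods, of which the last may be shorter, and set $s=8B$. In this section $Z$ has density proportional to $e^{-\|z\|_1/s}$. For a block that starts with cumulative demand $G$ and polytope $K$, define the *targets*
$$x^0=\mathbb E\big[x_K(G+Z)\big],\qquad x^f=\mathbb E\big[x_K(G+Z)\mid Z_f>0\big],\quad f=1,\dots,F .$$
To *load* a target means to estimate it, run TEST once on the estimate, and draw the cache content from the returned distribution, whatever the violation.

**Algorithm 2 (BCC).**

1. **Initialise.** Set $K=\{x\in[0,1]^F:\sum_fx_f\le m\}$.
2. **Start of a block.** Draw $\Theta$ uniformly from $[0,s/2]$, and load $x^0$.
3. **Within the block.** As the rewards $r^t_f$ are observed, lay intervals of these lengths end to end, starting from zero. If $\Theta$ falls in the interval of $r^t_f$, and $t$ is not the last period of the block, load $x^f$ for the rest of the block.
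4. **End of the block.** Add the one or two cuts found in the block to $K$.

The switch in Step 3 favours contents that do well on a randomly chosen recent request. Its expected gain cancels the second-order loss caused by freezing the targets during the block.

Unlike RCC, this policy does not repair a target that fails its test. It accepts the shortfall, which costs at most $B\delta$ if the violation is $\delta$. We show that the same cut lowers the smoothed upper estimate of the benchmark by at least $B\delta$, so the shortfall adds nothing to the regret bound.

**Theorem 3.** *For every integer $B\in[1,T]$, BCC is a polynomial-time policy that reloads the cache at most $2\lceil T/B\rceil$ times. It calls the solver $O(\beta^{-1}F\log^2(2FT))$ times per reload, and*
$$R^\pi_{Sa}(T)\le8Bm\ln\frac{eF}m+\frac T{16B}+2 .$$

Let $B^*=\sqrt{(1+C)T/(m\ln(eF/m))}$. If $1\le B^*\le T$, the choice $B=\lceil B^*\rceil$ gives
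$$R^\pi(T)=O\Big(\sqrt{m(1+C)T\ln(eF/m)}\Big).$$
Otherwise the empty cache satisfies the same bound.

## VI. Conclusions

We have shown that an approximate solver does not raise the minimax regret with switching cost when demands are reported to the CC. The order $\sqrt{m(1+C)T}$ is achievable with any $(\alpha,\beta)$-solver and is unavoidable with an exact one.

The guarantees hold in expectation, for demands that do not react to the cache. The lower bound is for a worst-case family, and particular families may be easier. The running time of RCC is a large polynomial, and we have not evaluated either policy numerically. It remains open whether the logarithmic factor in Theorem 3 can be removed while keeping one test per switch.

## Appendix A: Proofs of Theorems 1, 2 and 3

We use the following property, proved in Appendix C.

**Property 2.** *Let $K'=K\cap\{x:\langle v,x\rangle\le b\}$ be nonempty. For all $y\in\mathbb R^F$ and $\lambda\ge0$,*
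$$h_K(y+\lambda v)-h_{K'}(y+\lambda v)\ \ge\ \lambda\big(\langle v,x_K(y)\rangle-b\big)_+ .$$

We first deal with random errors. A test returns an invalid cut with probability at most $\rho$. By Hoeffding's inequality, an average of $\lceil\varepsilon^{-2}\ln(2F/\rho)\rceil$ samples in $[0,1]^F$ is within $\varepsilon$ of its mean in every coordinate, except with probability $\rho$.

Define the *ideal run* by replacing every inaccurate estimate with the exact mean, and every failed query inside TEST (see Appendix B) with an optimal content. We show below that the ideal run of RCC performs at most $Q=45FT^3$ tests. The same bound is immediate for BCC. The real policy keeps its cache unchanged if it would exceed $Q$ tests.

Take $\rho=1/(2QT)$. The two runs then coincide with probability at least $1-1/T$. Total rewards lie in $[0,T]$, so their sampling-regrets differ by at most $1$. The bounds on the number of reloads hold for both runs. It thus suffices to analyse the ideal run, in which $K$ always contains $\alpha\mathcal A$, and to add $1$ to the regret.

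### A. Proof of Theorem 1

Treating the vectors with $\|r^t\|_1<1/T$ as zero lowers the benchmark by at most $1$, and can only understate the reward of the policy. We analyse the modified sequence and add a further $1$ to the regret.

**1) Number of cuts.** Set $\lambda=s/F$ and
$$J_t(K)=\mathbb E\,h_K(G_t+\lambda\mathbf 1-Z).$$
Since $0\in K\subseteq[0,1]^F$, we have $J_t(K)\ge0$, $J_0(K_0)\le s$, and $J_t(K)\le J_{t-1}(K)+1$. All the cuts together can therefore lower this quantity by at most $s+T\le2T$.

Consider a cut that changes $K$ to $K'$ in period $t$. Its estimated violation exceeds $2\varepsilon$, so $\langle v,z_t(K)\rangle-b>\varepsilon$. The vector $G_t+\lambda\mathbf 1-Z$ has density $\omega/(eW_t)$ on $\{y\le G_t+\lambda\mathbf 1\}$. If $y\in O_t$, then $y+\lambda v$ lies in this set and $\omega(y+\lambda v)\ge\omega(y)$. Since $h_K\ge h_{K'}$ everywhere, Property 2 gives
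$$J_t(K)-J_t(K')\ \ge\ \frac{\lambda}{eW_t}\int_{O_t\setminus O_{t-1}}\big(\langle v,x_K(y)\rangle-b\big)\,\omega(y)\,dy\ \ge\ \frac{\lambda p_t\varepsilon}{e}.$$
We have $p_t\ge\|r^t\|_1/(2s)\ge1/(2sT)$, so the right-hand side is at least $1/(8eFT^2)$. Hence there are at most $16eFT^3\le44FT^3$ cuts, and at most $Q$ tests. This also proves that RCC is polynomial-time.

**2) Sampling-regret.** Fix a realisation of $K_0\supseteq K_1\supseteq\dots\supseteq K_T$. For $y\in O_T$, define
$$\tau(y)=\min\{t\ge0:y\le G_t\},\qquad\xi(y)=x_{K_{\tau(y)}}(y),\qquad\varphi(y)=\langle y,\xi(y)\rangle .$$
Let $\bar x_t=\int\xi\,d\mu_t$ and $V_t=\int\varphi\,d\mu_t$. Almost everywhere on $O_0$ we have $\xi=0$, so $\bar x_0=0$ and $V_0=0$. By (2),
$$\bar x_t=(1-p_t)\bar x_{t-1}+p_tz_t(K_t). \tag{5}$$

Take $y\in O_{t-1}$ and put $y'=y+r^t$. Since $y'\ge y$, we have $\tau(y')\ge\tau(y)$. Thus $\xi(y')\in K_{\tau(y')}\subseteq K_{\tau(y)}$, and the optimality of $\xi(y)$ over $K_{\tau(y)}$ gives
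$$\varphi(y)\ \ge\ \langle y,\xi(y')\rangle=\varphi(y')-\langle r^t,\xi(y')\rangle .$$
If $y$ has law $\mu_{t-1}$, then $y'$ has law $\mu_t$. Integrating, we obtain
$$V_t-V_{t-1}\le\langle r^t,\bar x_t\rangle . \tag{6}$$

For any $u\in\mathcal A$, the point $\alpha u$ lies in every $K_t$. Hence
$$V_T\ge\mathbb E\langle G_T-Z,\alpha u\rangle\ge\alpha\langle G_T,u\rangle-\alpha ms .$$
By (5), $\bar x_t-\bar x_{t-1}\le p_t\mathbf 1\le\mathbf 1/s$. Summing (6) over $t$ therefore gives
$$\sum_{t=1}^T\langle r^t,\bar x_{t-1}\rangle\ \ge\ \alpha\langle G_T,u\rangle-\alpha ms-\frac Ds . \tag{7}$$

It remains to compare $a^t$ with $\bar x_{t-1}$. By (1) and the stopping rule of Step 2, the mean of $P_t$ is at least $\hat z-3\varepsilon\mathbf 1\ge z_t(K_t)-4\varepsilon\mathbf 1$. The coin in Step 3 is independent of $(a^t,P_t)$, and $p_t$ is deterministic. Thus
$$\mathbb E\,a^{t+1}\ \ge\ (1-p_t)\,\mathbb E\,a^t+p_t\big(\mathbb E\,z_t(K_t)-4\varepsilon\mathbf 1\big).$$
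Comparing with (5), induction gives $\mathbb E\,a^t\ge\mathbb E\,\bar x_{t-1}-4\varepsilon\mathbf 1$ for all $t$. We now take expectations in (7). Adding $4\varepsilon D\le1$ and the two unit terms set aside above proves (3).

**3) Regret with switching cost.** The expected number of reloads is at most $\sum_tp_t\le D/s$, and each costs at most $C$. Hence
$$R^\pi(T)\le\alpha ms+\frac{(1+C)T}s+3 .$$
If $s^*=\sqrt{(1+C)T/(\alpha m)}$ lies in $[1,T]$, the choice $s=s^*$ gives (4). Otherwise the right-hand side of (4) exceeds $\alpha T$, and the empty cache satisfies it. ∎

### B. Proof of Corollary 1

Let $I_t$ indicate that period $t$ is reported, and run RCC on the sequence $I_tr^t$. Let $u$ be optimal for the original sequence. Since $a^t$ is independent of $I_t$,
$$\mathbb E\langle I_tr^t,\alpha u-a^t\rangle=q\,\mathbb E\langle r^t,\alpha u-a^t\rangle .$$
Apply Theorem 1 conditionally on $(I_t)$ and average. This gives $qR^\pi_{Sa}(T)\le\alpha ms+qT/s+3$, with at most $qT/s$ expected reloads. Hence
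$$R^\pi(T)\le\frac{\alpha ms}q+\frac{(1+qC)T}s+\frac3q .$$
Take $s=\sqrt{q(1+qC)T/(\alpha m)}$. If this value is outside $[1,T]$, the claimed bound exceeds $\alpha T$, and the empty cache satisfies it. ∎

### C. Proof of Theorem 2

**1) Construction.** The files are the pairs $(i,\sigma)$ with $i\in\{1,\dots,m\}$ and $\sigma=\pm1$. Loading one file costs $C/m$. Let $\mathcal U\subseteq\{\pm1\}^m$ be a maximal set of words with pairwise Hamming distances greater than $m/4$. By maximality, every word is within distance $m/4$ of $\mathcal U$. For $u\in\mathcal U$, put $A(u)=\{(i,u_i):1\le i\le m\}$. The feasible contents are the subsets of the sets $A(u)$.

Set $L=1+\lfloor4C\rfloor$ and $n=\lfloor T/L\rfloor\ge m$. There are $n$ phases of $L$ periods, followed by zero demand. In each phase, a file $f^*$ is chosen uniformly and independently. In every period of the phase, each file has reward $1/(4m)$, and $f^*$ has an additional reward $1/32$. Thus $\|r^t\|_1<1$.

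**2) Reward of the policy.** Let $a$ be the content in the first period of a phase, and choose $u\in\mathcal U$ with $a\subseteq A(u)$ by a fixed rule. Since $u$ is independent of $f^*$, we have $f^*\in A(u)$ with probability $1/2$. In that case the phase yields at most $L/4+L/32$.

Suppose instead that $f^*\notin A(u)$. A content $a'$ earns more than $1/4$ in a period only if it contains $f^*$ and has more than $7m/8$ files. Such a content lies in some $A(u')$ with $u'\ne u$, so it shares fewer than $3m/4$ files with $a$. Reaching it within the phase costs at least $C/8$. The additional reward is at most $(L-1)/32\le C/8$, so the net reward of the phase is at most $L/4$.

The expected net reward of any policy is therefore at most $nL/4+nL/64$.

**3) Reward of the benchmark.** Let $X_i$ be the number of phases with $f^*=(i,+1)$ minus the number with $f^*=(i,-1)$. The content $A(u)$ earns
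$$\frac{nL}4+\frac L{64}\Big(n+\sum_iu_iX_i\Big).$$
By symmetry, $X_i=\sigma_i|X_i|$, where $\sigma$ is uniform on $\{\pm1\}^m$ and independent of the magnitudes. Here the sign of a zero is chosen at random. Choose $u\in\mathcal U$ within distance $m/4$ of $\sigma$, as a function of $\sigma$ alone. Then $\sum_iu_i\sigma_i\ge m/2$, and so
$$\mathbb E\max_{u\in\mathcal U}\sum_iu_iX_i\ \ge\ \frac m2\,\mathbb E|X_1| .$$

Put $\kappa=n/m\ge1$. We have $\mathbb EX_1^2=\kappa$ and $\mathbb EX_1^4\le\kappa+3\kappa^2\le4\kappa^2$. Hölder's inequality gives
$$\mathbb E|X_1|\ge\frac{(\mathbb EX_1^2)^{3/2}}{(\mathbb EX_1^4)^{1/2}}\ge\frac{\sqrt\kappa}2 .$$
The regret, averaged over the random demands, is thus at least $L\sqrt{mn}/256$. Since $n\ge T/(2L)$ and $L\ge\max\{1,4C\}\ge\frac45(1+C)$, this is at least $\sqrt{m(1+C)T}/410$. Some fixed demand sequence gives at least the average. ∎

### D. Proof of Theorem 3

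The numbers of reloads and solver calls follow from Algorithm 2 and Property 1. For the regret, define $\Phi_K(G)=\mathbb E\,h_K(G+Z)$. Consider a block with starting demand $G$, polytope $K$, and total demand $g$, so that $\|g\|_1\le B=s/8$.

**1) Growth of the potential.** The function $\Phi_K$ is convex, with $\nabla\Phi_K(G)=x^0$. Its gradient is the convolution of the bounded function $x_K$ with a density whose weak derivatives are integrable, and is therefore continuously differentiable. Differentiating the density shows that the Hessian $H$ at $G$ satisfies
$$sH\mathbf e_f=\mathbb E\big[\operatorname{sign}(Z_f)\,x_K(G+Z)\big]=x^f-x^0. \tag{8}$$
In particular, $H$ is symmetric and positive semidefinite, and its entries are at most $1/(2s)$ in absolute value.

Put $\psi(\theta)=\Phi_K(G+\theta g)$. For $\eta>0$, the second difference
$$h_K(y+\eta g)+h_K(y-\eta g)-2h_K(y)$$
is nonnegative. For $\theta\in[0,1]$, the density of $G+\theta g+Z$ is at most $e^{1/8}<2$ times that of $G+Z$. We integrate the second difference against both densities, divide by $\eta^2$, and let $\eta\to0$. This gives $\psi''(\theta)\le2\psi''(0)$, and Taylor's formula yields
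$$\Phi_K(G+g)-\Phi_K(G)\le\langle g,x^0\rangle+g^\top Hg . \tag{9}$$

**2) Reward of the targets.** Let $g^{<t}$ be the demand in the block before period $t$. The target in force in period $t$ is $x^f$ with probability $2g^{<t}_f/s$, and is $x^0$ otherwise. By (8), its mean is $x^0+2Hg^{<t}$.

Let $Y$ be the reward that the targets themselves would earn in the block. Conditionally on the history before the block,
$$\mathbb E\,Y=\langle g,x^0\rangle+2\sum_t(r^t)^\top Hg^{<t}=\langle g,x^0\rangle+g^\top Hg-\sum_t(r^t)^\top Hr^t ,$$
where the sums run over the block. Each term of the last sum is at most $\|r^t\|_1/(2s)$. With (9), we obtain
$$\mathbb E\,Y\ \ge\ \Phi_K(G+g)-\Phi_K(G)-\frac{\|g\|_1}{2s}. \tag{10}$$

**3) Compensation for failed tests.** For each target $x$ loaded in the block, consider the true violation $\langle v,x\rangle-b$ of its cut. Let $\delta$ be the maximum of these violations and zero. By (1) and the accuracy of the estimates, each distribution used has mean at least $x-(\delta+3\varepsilon)\mathbf 1$.

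The periods in which a content is held are determined by $\Theta$ and the fixed demands before that content is drawn. The expected reward of the block is therefore at least
$$\mathbb E[\,Y-B\delta\,]-3\varepsilon\|g\|_1 . \tag{11}$$

Suppose that $\delta>0$, and let $(v,b)$ be the cut that attains it. Each target is the mean of $x_K(G+Z)$ on an event of probability at least $1/2$. Hence
$$\mathbb E_Z\big(\langle v,x_K(G+Z)\rangle-b\big)_+\ge\delta/2 .$$
Let $K^+$ be the polytope after Step 4, which is contained in $K\cap\{\langle v,\cdot\rangle\le b\}$. Since $\|g-sv\|_1\le9s/8$, the density of $G+g+Z$ is at least $e^{-9/8}$ times that of $G+sv+Z$. Property 2 with $\lambda=s$ gives
$$\Phi_K(G+g)-\Phi_{K^+}(G+g)\ \ge\ e^{-9/8}\,\frac{s\delta}2=4e^{-9/8}B\delta\ \ge\ B\delta . \tag{12}$$
This inequality also holds when $\delta=0$.

**4) Sampling-regret.** By (10)–(12), the expected reward of the block is at least
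$$\mathbb E\big[\Phi_{K^+}(G+g)-\Phi_K(G)\big]-\Big(\frac1{2s}+3\varepsilon\Big)\|g\|_1 .$$
These differences telescope over the blocks. The final polytope contains $\alpha\mathcal A$ and $\mathbb EZ=0$, so the final potential is at least $\alpha\max_{u\in\mathcal A}\langle G_T,u\rangle$.

For the initial polytope and $\zeta=s\ln(F/m)\geq 0$, we have $h_K(Z)\le m\zeta+\sum_f(Z_f-\zeta)_+$. The initial potential is thus at most
$$m\zeta+\frac{Fs}2e^{-\zeta/s}\le ms\ln\frac{eF}m .$$
Substituting $s=8B$, and adding $3\varepsilon T\le1$ and the unit term for random errors, completes the proof. ∎

## Appendix B: Proof of Property 1

We use the standard guarantee of the cutting-plane method.

**Theorem 4 (Vaidya [18]).** *Suppose that every query $y\in\mathbb R^F$ is answered with a closed half-space whose boundary contains $y$. Given $\theta\in(0,1)$, a polynomial-time algorithm makes $O(F\log(2F/\theta))$ queries, after which the intersection of $[-1,1]^F$ with the returned half-spaces contains no ball of radius $\theta$.*

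Run this algorithm with $\theta=\varepsilon/(8F)$, and let $k$ bound its number of queries. If a query $y$ has a coordinate $y_f\le0$, return the half-space $\{y':y'_f\ge y_f\}$.

Otherwise put $v_i=y/\|y\|_1$. Call the solver $\lceil\beta^{-1}\ln(k/\rho)\rceil$ times on $v_i$, and let $a_i$ be its best answer. The query *fails* if $a_i$ is not $\alpha$-optimal, which has probability at most $\rho/k$. Put $\delta_i=\langle v_i,x-a_i\rangle$ and return
$$\{y':\langle y',x-a_i-\delta_i\mathbf 1\rangle\ge0\}.$$
The boundary of this half-space contains $y$. If its normal vector vanishes, we stop at once, since (1) then holds with $P$ concentrated on $a_i$, $v=v_i$ and $b=\langle v_i,a_i\rangle$.

At least one query reaches the solver, since otherwise $[0,1]^F$ would survive. Let $\delta=\max_i\delta_i$. Suppose that some probability vector $v^\circ$ satisfies $\langle v^\circ,x-a_i\rangle>\delta+\varepsilon$ for all $i$. The entries of $x-a_i-\delta_i\mathbf 1$ are at least $-2$. Hence, for every $\eta\in[0,\varepsilon/(4F)]^F$,
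$$\langle v^\circ/2+\eta,\ x-a_i-\delta_i\mathbf 1\rangle\ \ge\ \varepsilon/2-2\|\eta\|_1\ \ge\ 0 .$$
The points $v^\circ/2+\eta$ lie in $[0,1]^F$ and in all the returned half-spaces, and they contain a ball of radius $\theta$. This contradicts Theorem 4.

By the minimax theorem, some distribution $P$ on the $a_i$ therefore satisfies $x-\mathbb E_P[a]\le(\delta+\varepsilon)\mathbf 1$, and it can be found by linear programming. Choose $i$ with $\delta_i=\delta$, and return $v=v_i$ and $b=\langle v_i,a_i\rangle$. Then (1) holds. Unless a query has failed, $b\ge\alpha\langle v,u\rangle$ for all $u\in\mathcal A$. ∎

## Appendix C: Proof of Property 2

Evaluating at $x_K(y)$ gives
$$h_K(y+\lambda v)\ge h_K(y)+\lambda\langle v,x_K(y)\rangle .$$
Every $x\in K'$ satisfies $\langle y+\lambda v,x\rangle\le h_K(y)+\lambda b$. Subtracting gives the claim without the positive part. The difference is also nonnegative, because $K'\subseteq K$. ∎
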